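# A Short Proof of Optimal Sampling for F-Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Which test instances should be labeled in order to estimate the $F_\alpha$-measure of a classifier? Sawade, Landwehr, and Scheffer identify the sampling distribution of least asymptotic variance, for $F_\alpha$-measures and for all generalized risks. We prove their theorem from two identities. The first centers the estimator and yields its asymptotic variance. The second completes a square and yields global optimality, uniqueness, and the excess variance of every other distribution. No derivative, covariance matrix, or named inequality is used. Both identities are classical. The proof is simpler than the derivations of this theorem that we know, but its minimization step only matches the shortest textbook argument for ordinary importance sampling.

## 1 Introduction

The subject of this paper is the evaluation of a fixed model when every test label has a cost. Sawade et al. [14] choose the instances to be labeled from an instrumental distribution and correct for this choice by weighting. Their main result, Theorem 1 in [14], determines the best instrumental distribution. We first recall its setting.

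Let $p(\mathbf{x},y)=p(\mathbf{x})p(y|\mathbf{x})$ be the test distribution and $f$ the model. We abbreviate the loss by $\ell=\ell(f(\mathbf{x}),y)$ and the weight of an instance by $w=w(\mathbf{x},y,f)$. Integrals are sums on discrete spaces. The *generalized risk* is

$$G=\frac{\mathbb{E}_p[w\ell]}{\mu},\qquad \mu=\mathbb{E}_p[w], \tag{1}$$

where $w$ and $w\ell$ are integrable and $\mu\neq0$. For labels in $\{0,1\}$ and $\alpha\in[0,1]$, the $F_\alpha$-measure corresponds to $w=\alpha f(\mathbf{x})+(1-\alpha)y$ and $\ell=\mathbf{1}[f(\mathbf{x})=y]$.

Given a density $q$, draw $n$ independent pairs from $q(\mathbf{x})p(y|\mathbf{x})$, and write $\mathbb{E}_q$ for expectations under this distribution. With $v=p(\mathbf{x})/q(\mathbf{x})$, the active estimator is

$$\hat G_{n,q}=\frac{\sum_{i=1}^n v_iw_i\ell_i}{\sum_{i=1}^n v_iw_i}. \tag{2}$$

It takes a fixed default value when the denominator is zero.

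We call $q$ *admissible* if $w=0$ holds $p$-almost surely on the set where $q(\mathbf{x})=0$. This covers every $q$ that is positive wherever $p$ is, which is the condition in [14]. It also covers samplers for precision that ignore predicted negatives. Our goal is to find the asymptotic variance of $\hat G_{n,q}$ and to minimize it over $q$, without using any result of [14].

## 2 Variance Minimization through Completing a Square

Define the residual, its conditional root mean square, and the average of the latter:

$$r=w(\ell-G),\qquad s(\mathbf{x})=\sqrt{\mathbb{E}[r^2\mid\mathbf{x}]},\qquad S=\int p(\mathbf{x})s(\mathbf{x})\,d\mathbf{x}.$$

In this notation, the quantity minimized in [14] is

$$\sigma_q^2=\int\frac{p(\mathbf{x})^2s(\mathbf{x})^2}{q(\mathbf{x})}\,d\mathbf{x}, \tag{3}$$

where $0/0=0$ and $a/0=\infty$ for $a>0$.

Lemma 1 connects Equation 3 to the estimator. It uses three standard facts [3], on which [14] relies as well.

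- *Law of large numbers.* Averages of *iid* integrable variables converge in probability to their mean.
- *Central limit theorem.* For *iid* variables $Z_i$ with mean zero and variance $\sigma^2<\infty$, $n^{-1/2}\sum_{i=1}^n Z_i$ converges in distribution to $\mathcal N(0,\sigma^2)$.
- *Slutsky's theorem.* If $T_n\to T$ in distribution and $W_n\to\mu\neq0$ in probability, then $T_n/W_n\to T/\mu$ in distribution.

**Lemma 1** (Limit Distribution). *If $q$ is admissible and $\sigma_q^2<\infty$, then $\sqrt n(\hat G_{n,q}-G)$ converges in distribution to $\mathcal N(0,\sigma_q^2/\mu^2)$.*

*Proof.* Whenever its denominator is nonzero, Equation 2 gives

$$\sqrt n\,(\hat G_{n,q}-G)=\frac{n^{-1/2}\sum_{i=1}^n v_ir_i}{n^{-1}\sum_{i=1}^n v_iw_i}. \tag{4}$$

By admissibility, $w$, $r$, and $s$ vanish $p$-almost surely where $q=0$. Canceling $q$ therefore shows that $\mathbb{E}_q[vr]=\mathbb{E}_p[r]=0$, $\mathbb{E}_q[(vr)^2]=\sigma_q^2$, and $\mathbb{E}_q[vw]=\mu$. So the numerator tends to $\mathcal N(0,\sigma_q^2)$ in distribution, and the denominator tends to $\mu\ne0$ in probability. Slutsky's theorem completes the proof. □

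Lemma 2 of [14] omits the factor $1/\mu^2$, which later treatments include [16]. The factor does not depend on $q$ and leaves the minimizer unchanged.

### 2.1 Optimal Sampling Distribution

We assume $0<S<\infty$. This is exactly the condition under which Equation 5 below defines a distribution.

**Theorem 1** (Optimal Sampling Distribution; Sawade et al. [14]). *Among all densities $q$, the quantity $\sigma_q^2$ is minimized by*

$$q^*(\mathbf{x})=\frac{p(\mathbf{x})s(\mathbf{x})}{S}\;\propto\; p(\mathbf{x})\sqrt{\int w(\mathbf{x},y,f)^2\big(\ell(f(\mathbf{x}),y)-G\big)^2p(y|\mathbf{x})\,dy}. \tag{5}$$

*The minimum is $S^2$, and the minimizer is unique up to null sets.*

*Proof.* Since $\int ps=S$ and $\int q=1$,

$$\int\frac{(ps-Sq)^2}{q}=\int\Big(\frac{p^2s^2}{q}-2S\,ps+S^2q\Big)=\sigma_q^2-S^2. \tag{6}$$

(Where $q=0$, both integrands are $0$ if $ps=0$ and $\infty$ otherwise.) The left-hand side is nonnegative, and it is zero exactly when $q=ps/S$ almost everywhere. □

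This concludes the proof of the main result. The rest of the section derives consequences, none of which is needed above.

**Corollary 1** (Optimal Sampling for $F_\alpha$). *Let $\eta(\mathbf{x})=p(y=1|\mathbf{x})$ and $0<G<1$. For the $F_\alpha$-measure, $q^*$ is admissible and*

$$q^*(\mathbf{x})\propto\begin{cases}p(\mathbf{x})\sqrt{\eta(\mathbf{x})(1-G)^2+(1-\eta(\mathbf{x}))\alpha^2G^2}&: f(\mathbf{x})=1\\[2pt] p(\mathbf{x})(1-\alpha)G\sqrt{\eta(\mathbf{x})}&: f(\mathbf{x})=0.\end{cases} \tag{7}$$

*Proof.* The residual equals $1-G$ on true positives, $-\alpha G$ on false positives, $-(1-\alpha)G$ on false negatives, and $0$ on true negatives. This gives Equation 7. As $\ell\in\{0,1\}$ never equals $G$, the residual vanishes only where $w$ does. Hence $S>0$ and $q^*$ is admissible. □

Setting $\alpha=0$ and $\alpha=1$ gives the samplers for recall and precision. If $G\in\{0,1\}$, the residual has constant sign and mean zero, so $\sigma_q^2=0$ for every $q$.

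### 2.2 Admissible Sampling Distributions

For other generalized risks, $q^*$ can fail to be admissible. It still minimizes Equation 3, but Lemma 1 no longer applies to it.

For instance, take $w=1$ and three equally likely instances with losses $0$, $1$, and $2$. Then $G=1$, $q^*=(\frac12,0,\frac12)$, and $S^2=\frac49$. Under $q^*$, the estimator averages $n$ fair draws from $\{0,2\}$ and has variance $\frac1n$. Sampling from $p$ gives the smaller variance $\frac{2}{3n}$.

Mixing with $p$, a standard remedy that is also used in [10], resolves this case. For $0<\varepsilon<1$, the density $q_\varepsilon=(1-\varepsilon)q^*+\varepsilon p$ is admissible. From $q_\varepsilon\ge(1-\varepsilon)q^*$ we get $\sigma^2_{q_\varepsilon}\le S^2/(1-\varepsilon)$. Thus $S^2/\mu^2$ is always the infimum of the asymptotic variance over admissible densities. By uniqueness, the infimum is attained if and only if $q^*$ is admissible.

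### 2.3 Estimation Error

Sawade et al. also read the asymptotic variance as the limit of $n\operatorname{Var}[\hat G_{n,q}]$. Convergence in distribution does not by itself justify this reading (see also [12]). The next proposition justifies it for a class that contains all $F_\alpha$-measures. It also confirms that densities with $\sigma_q^2=\infty$ cannot compete.

**Proposition 1** (Limit of the Estimation Error). *Let $q$ be admissible.*

*(a) If $\sigma_q^2=\infty$, then no subsequence of $\sqrt n(\hat G_{n,q}-G)$ is bounded in probability. In particular, $n\,\mathbb{E}[(\hat G_{n,q}-G)^2]\to\infty$.*

*(b) If $\sigma_q^2<\infty$, $w\geq0$, and $\ell$ is bounded, then $n\,\mathbb{E}[(\hat G_{n,q}-G)^2]$ and $n\operatorname{Var}[\hat G_{n,q}]$ both converge to $\sigma_q^2/\mu^2$.*

The appendix contains the proof.

## 3 Comparison of Proofs

**Steps that are removed.** The proof in [14] applies the delta method to the pair formed by numerator and denominator. It computes a gradient and a covariance matrix, and then reassembles the resulting quadratic form into one integral. Equation 4 replaces these steps, because subtracting $G$ first leaves only one sum whose fluctuations matter.

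The proof in [14] then sets up a Lagrangian and solves an Euler–Lagrange equation. This produces a stationary point, and a convexity argument is still needed to conclude that it is a global minimum. Equation 6 replaces all of this.

**Steps that remain.** Each of the two remaining steps reflects a special case of the statement. For $w=1$ and $q=p$, Lemma 1 is the scalar central limit theorem.

Theorem 1, in turn, contains the Cauchy–Schwarz inequality. Given positive numbers $b_j,c_j$, take $m$ equally likely instances with $w=1$, and let instance $j$ have loss $\pm mb_jc_j$ with equal probabilities. For $q_j=c_j^2/\sum_kc_k^2$, the bound $\sigma_q^2\ge S^2$ reads

$$\Big(\sum_j b_j^2\Big)\Big(\sum_j c_j^2\Big)\ge\Big(\sum_j b_jc_j\Big)^2.$$

Citing that inequality would therefore amount to citing the minimization step. Equation 6 proves it directly.

**Extent of the simplification.** The shortest known treatments of the minimization step already take a few lines. Compared with those that invoke the Cauchy–Schwarz or Jensen inequality, Equation 6 saves only the citation and the separate discussion of equality. Compared with the textbook variance identity for ordinary importance sampling, it saves nothing: it is that identity for the integrand $s$. For this step we therefore match the simplest known argument and fall short of improving on it.

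## 4 Related Work

Theorem 1 and Equation 7 are due to Sawade et al. [14], who extend an earlier result for ordinary risks [13]. Yilmaz et al. [16] obtain the same distribution for ratio metrics by expanding in the joint fluctuations of numerator and denominator. Marchant and Rubinstein [11] cover a larger class of measures as well as adaptive sampling. They use a martingale central limit theorem, the multivariate delta method, and functional calculus.

Optimal importance sampling goes back to Kahn and Marshall [7]. The self-normalized case is treated by Hesterberg [6] and Geweke [5], and Llorente and Martino [8] survey the area. Llorente et al. [9] allow noisy weights; they approximate the variance of a ratio and apply Jensen's inequality. Wang et al. [15] minimize a functional of the form of Equation 3 by the Cauchy–Schwarz inequality.

Neither of our two identities is new. The centering in Equation 4 underlies Fieller's method [4] and the analysis of ratio estimators in survey sampling [1]. The work closest in technique is that of Owen [12]. He records the square identity as his Equation 2, and combines Fieller's centering with Slutsky's theorem to analyze a different estimator. The appendix likewise uses classical devices: a characteristic-function proof of the converse of the central limit theorem, and a Chernoff bound. Deligiannidis et al. [2] study the moments of self-normalized estimators in greater depth.

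## 5 Conclusions

The optimal sampling distribution for generalized risks follows from centering a ratio and completing a square. This argument shows that $q^*$ is the unique global minimizer of $\sigma_q^2$, and Equation 6 gives the exact cost of any other choice. For every $F_\alpha$-measure with $0<G<1$, the minimizer is admissible. Among admissible densities it also minimizes the limit of $n$ times the mean squared error, with optimal value $S^2/\mu^2$.

## Appendix

### Proof of Proposition 1

Let $D_n=\sqrt n(\hat G_{n,q}-G)$, and let $T_n$ and $W_n$ be the numerator and denominator in Equation 4. Then $T_n=W_nD_n$ whenever $W_n\ne0$, and $W_n\to\mu$ in probability.

(a) Suppose that $D_n$ is bounded in probability along a subsequence. Then so is $T_n$. Hence there is a $t>0$ with $|\mathbb{E}[e^{\mathrm{i}tT_n}]|\ge\frac12$ along that subsequence. Let $Z,Z'$ be independent copies of $vr$, and set

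$$a_n=\big|\mathbb{E}[e^{\mathrm{i}tZ/\sqrt n}]\big|^2=\mathbb{E}\Big[\cos\frac{t(Z-Z')}{\sqrt n}\Big].$$

Along the subsequence we have $a_n^n\ge\frac14$, and thus

$$\mathbb{E}\Big[n\Big(1-\cos\frac{t(Z-Z')}{\sqrt n}\Big)\Big]=n(1-a_n)\le-n\log a_n\le\log4.$$

Fatou's lemma yields $\frac{t^2}{2}\mathbb{E}[(Z-Z')^2]\le\log 4$. Since $Z$ is integrable with mean zero, the left-hand side equals $t^2\sigma_q^2$. This contradicts $\sigma_q^2=\infty$. The second claim follows because bounded second moments imply boundedness in probability.

(b) The estimator is either a convex combination of losses or the default value. Hence $|\hat G_{n,q}-G|\le L$ for some constant $L$.

Fix $0<c<\mu$. Because $vw$ is nonnegative and integrable, dominated convergence shows that $t\mapsto\mathbb{E}_q[e^{t(c-vw)}]$ has right derivative $c-\mu<0$ at zero. It therefore takes a value $\rho<1$ at some $t>0$. Markov's inequality gives $\Pr(W_n<c)\le\rho^n$. Splitting the expectation according to this event, we obtain

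$$\mathbb{E}[D_n^2]\le\frac{\mathbb{E}[T_n^2]}{c^2}+nL^2\rho^n=\frac{\sigma_q^2}{c^2}+nL^2\rho^n.$$

Letting $n\to\infty$ and then $c\uparrow\mu$ shows that $\limsup_n\mathbb{E}[D_n^2]\le\sigma_q^2/\mu^2$.

For the reverse bound, let $N\sim\mathcal N(0,\sigma_q^2/\mu^2)$. By Lemma 1, $\mathbb{E}[\min(D_n^2,M)]\to\mathbb{E}[\min(N^2,M)]$ for every $M>0$. Letting $M\to\infty$ shows that $\liminf_n\mathbb{E}[D_n^2]\ge\sigma_q^2/\mu^2$.

Finally, the $D_n$ have bounded second moments and are thus uniformly integrable. Therefore $\mathbb{E}[D_n]\to\mathbb{E}[N]=0$, and $\operatorname{Var}[D_n]=n\operatorname{Var}[\hat G_{n,q}]$ has the same limit as $\mathbb{E}[D_n^2]$. □

## References

[1] W. Cochran. *Sampling Techniques*. Wiley, 3rd edition, 1977.

[2] G. Deligiannidis, P. Jacob, E. M. Khribch, and G. Wang. On importance sampling and independent Metropolis-Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

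[3] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

[4] E. Fieller. Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B*, 16:175–185, 1954.

[5] J. Geweke. Bayesian inference in econometric models using Monte Carlo integration. *Econometrica*, 57:1317–1339, 1989.

[6] T. Hesterberg. *Advances in Importance Sampling*. PhD thesis, Stanford University, 1988.

[7] H. Kahn and A. Marshall. Methods of reducing sample size in Monte Carlo computations. *Journal of the Operations Research Society of America*, 1:263–278, 1953.

[8] F. Llorente and L. Martino. Optimality in importance sampling: a gentle survey. arXiv:2502.07396, 2025.

[9] F. Llorente, L. Martino, J. Read, and D. Delgado-Gómez. Optimality in noisy importance sampling. arXiv:2201.02432, 2022.

[10] N. Marchant and B. Rubinstein. In search of an entity resolution OASIS: optimal asymptotic sequential importance sampling. arXiv:1703.00617, 2017.

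[11] N. Marchant and B. Rubinstein. Needle in a haystack: label-efficient evaluation under extreme class imbalance. arXiv:2006.06963, 2020.

[12] A. Owen. Zero variance self-normalized importance sampling via estimating equations. arXiv:2510.00389, 2025.

[13] C. Sawade, N. Landwehr, S. Bickel, and T. Scheffer. Active risk estimation. In *Proceedings of the 27th International Conference on Machine Learning*, 2010.

[14] C. Sawade, N. Landwehr, and T. Scheffer. Active estimation of F-measures. In *Advances in Neural Information Processing Systems*, 2010.

[15] J. Wang, H. Wang, Q. Zhang, and H. H. Zhang. Scale-invariant optimal sampling for rare-events data with sparse models. arXiv:2608.22597, 2026.

[16] E. Yilmaz, P. Hayes, R. Habib, J. Burgess, and D. Barber. Sample efficient model evaluation. arXiv:2109.12043, 2021.
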